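# Fourier Methods for Estimating the Central Subspace When the Predictor Density Is Only Partly Known

Claude

*Autonomous unpublished manuscript*

The Fourier method recovers the whole central subspace without a model for the response, but it uses the score of the predictor density. We determine how much of that score is needed. The predictors lie in a bounded convex set of fixed dimension $p$. Their density is a known smooth positive function times an unknown factor $h(T(x))$, where $T$ is a known real analytic map. Neither $h$ nor the regression is assumed smooth.

For $h$ bounded above and below, we prove that an exhaustive estimator can be uniformly unbiased at a subspace in exactly two cases. Either the score is known in all directions orthogonal to the subspace, or those directions and the known ones together satisfy Hörmander's bracket condition. One reweighted Fourier matrix works in both cases, and in the second it converges at a polynomial rate. A single known direction can therefore suffice for any structural dimension $q$. When $p\ge 2q-1$, the bracket condition holds for almost every subspace unless all tangent lines to the level sets of $T$ meet one projective flat of dimension $q-2$.

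For unrestricted positive $h$, the threshold is $q$ known directions. With that many, locally uniform root-$n$ estimation is possible under transversality conditions. With fewer, no estimator is locally uniformly consistent at any regression with a conditional density.

KEY WORDS: Candidate matrix; Central subspace; Conditional independence; Fourier transform; Hörmander's condition; Score function.

## 1. INTRODUCTION

Let $Y$ be a real response and $X$ a vector of $p$ continuous predictors. For a subspace $\mathcal S$ of $\mathbb R^p$, let $P_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$, and let $Q_{\mathcal S}=I_p-P_{\mathcal S}$. Sufficient dimension reduction looks for the smallest subspace such that
$$Y\perp\!\!\!\perp X\mid P_{\mathcal S}X. \tag{1}$$
This is the *central subspace* $\mathcal S_{Y|X}$, and its dimension is the *structural dimension* (Cook 1998). Two things are asked of an estimate. It should be unbiased, reporting no direction outside $\mathcal S_{Y|X}$. It should also be exhaustive, missing no direction inside it.

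Inverse regression methods (Li 1991; Cook and Weisberg 1991) obtain the first property from moment conditions on $X$, but they can lack the second. Zhu and Zeng (2006) obtained both from a Fourier candidate matrix built on the score $\nabla\log f_X$. They implemented it for normal predictors. They also pointed out that its estimation depends on what is known about $f_X$, and they left the general case open.

Later work has mostly followed two routes. The first replaces knowledge of $f_X$ by smoothness of the density or the regression (Xia 2007; Zeng and Zhu 2010; Ma and Zhu 2013). The second keeps complete or nearly complete knowledge. It assumes a known density (Yuan, Xu, Kpotufe, and Hsu 2023), normality (Damian, Lee, and Bruna 2025), or spherical symmetry (Latourelle-Vigeant and Misiakiewicz 2026).

Some assumption is unavoidable. If nothing is known beyond the existence of a density, no valid test of (1) has power (Shah and Peters 2020). Exact tests exist when the distribution of $Q_{\mathcal S}X$ given $P_{\mathcal S}X$ is known (Candès, Fan, Janson, and Lv 2018), and Huang and Janson (2020) relax such knowledge to a parametric model. In threshold-crossing models, Lewbel (2000) needs only the conditional density of one "special regressor." To our knowledge, the boundary between enough knowledge and too little has not been found for arbitrary regressions.

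This article finds that boundary for densities of the form
$$f_X(x)=f_0(x)\,h(T(x)),\qquad x\in\Omega, \tag{2}$$
where $f_0$ and $T$ are known and $h$ is not. Equivalently, the distribution of $X$ given $T(X)$ is known, so the score is known along the level sets of $T$. Spherical symmetry, randomization of some predictors, and stationarity of a periodic signal all have this form.

For bounded $h$, the answer depends on how the level sets bend, and one-dimensional level sets can be enough. Theorem 1 gives a necessary and sufficient condition, and Theorem 2 describes when it holds generically. For unrestricted $h$, Theorem 3 shows that the dimension of the level sets becomes decisive.

We use several ideas from elsewhere. Reweighting toward a convenient predictor distribution goes back to Ruud (1986) and Cook and Nachtsheim (1994). Hiding dependence in the fine structure of the conditioning variable is the idea of Shah and Peters (2020). Proposition 2 is a version of the smoothing property of Radon-like operators, and its proof follows the iteration method of Christ (1985) and Christ, Nagel, Stein, and Wainger (1999).

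The following assumptions hold throughout.

- The set $\Omega\subset\mathbb R^p$ is bounded, open, and convex.
- The density $f_0$ on $\Omega$ is the restriction of a smooth positive function defined near $\bar\Omega$.
- The map $T$ takes values in $\mathbb R^s$, $1\le s\le p$. It is real analytic near $\bar\Omega$, and its Jacobian $T'(x)$ has rank $s$ somewhere in $\Omega$.

Points where the rank is $s$ are called *regular*. They form an open set of full measure, so preimages under $T$ of null sets are null.

For $1<L<\infty$, let $\mathcal F_L$ contain all joint distributions of $(X,Y)$ satisfying (2) with a Borel function $L^{-1}\le h\le L$. For $\mathcal F_\infty$ we require only $0<h<\infty$. The distribution of $Y$ given $X$ is arbitrary. The data are $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, and $\tau$ denotes transpose.

Section 2 introduces the bracket condition. Section 3 defines the candidate matrix and its estimate, and Section 4 gives the characterization. Section 5 treats root-$n$ estimation. Examples and conclusions follow in Sections 6 and 7, and all proofs are in the Appendix.

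## 2. THE BRACKET CONDITION

At a regular point, the *known directions* form the space $\mathcal D(x)=\ker T'(x)$, of dimension $r=p-s$. For each set $J$ of $s+1$ coordinates, define a vector field $\xi_J$ by its action on functions,
$$\xi_J\varphi=\det\frac{\partial(\varphi,T_1,\dots,T_s)}{\partial x_J}.$$
These fields are analytic, annihilate $T$, and span $\mathcal D(x)$ at regular points. They are divergence free by Piola's identity for cofactors.

Given $\mathcal S$, the *generators* are the fields $\xi_J$ together with the constant fields in a basis of $\mathcal S^\perp$. Let $\mathcal L_{\mathcal S}(x)$ be the span at $x$ of the generators and all their iterated Lie brackets. We consider two conditions.

**(A)** $T'(x)b=0$ for all $x\in\Omega$ and $b\in\mathcal S^\perp$.

**(B)** $\mathcal L_{\mathcal S}(x)=\mathbb R^p$ for some $x\in\Omega$.

Condition (A) says that $T$ is a function of $P_{\mathcal S}x$, so that the score is known along all of $\mathcal S^\perp$. It corresponds to the assumption of Candès et al. (2018) and to the weak normality condition of Zhu and Zeng (2006). Condition (B) is the bracket condition of Hörmander (1967). It means that the indices $P_{\mathcal S}x$ and the statistic $T(x)$ have no smooth function in common.

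*Proposition 1.* Condition (B) fails if and only if, on some open subset of $\Omega$,
$$H_1(P_{\mathcal S}x)=H_2(T(x)) \tag{3}$$
for smooth real functions $H_1,H_2$ with nonvanishing gradients. When (B) fails, such a relation holds near every point of a dense open set.

Under (3), the regression and the unknown factor can oscillate together, and their product can imitate a dependence that is not there. The next result shows that this cannot happen under (B). Call a Borel function $\psi:\mathbb R^s\to[-1,1]$ *$\delta$-balanced* if it has integral zero over each cube of the grid $\delta\mathbb Z^s$.

*Proposition 2.* Let $\mathcal K$ be a compact set of subspaces satisfying (B). There are $C,\gamma>0$ such that
$$\Big|\int_\Omega a(x)\,g(P_{\mathcal S}x)\,\psi(T(x))\,dx\Big|\le C\|a\|_{C^1}\,\delta^\gamma \tag{4}$$
for all $\mathcal S\in\mathcal K$, $a\in C^1(\bar\Omega)$, Borel $g$ with $|g|\le1$, $0<\delta\le1$, and $\delta$-balanced $\psi$.

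## 3. THE CANDIDATE MATRIX AND ITS ESTIMATE

Let $m(x,t)=E[e^{\imath tY}\mid X=x]$. Fix a smooth function $\chi\ge0$ on $\mathbb R^p$ that is positive exactly on $\Omega$. Let $K(\omega)$ and $k(t)$ be the $\mathrm N(0,\sigma_W^2I_p)$ and $\mathrm N(0,\sigma_T^2)$ densities, with fixed positive variances. Define
$$\varphi_\omega(x)=-\nabla\{\chi(x)e^{\imath\omega^\tau x}\},\qquad \phi(\omega,t)=\int_\Omega m(x,t)\varphi_\omega(x)\,dx,$$
$$M=\operatorname{Re}\iint\phi(\omega,t)\bar\phi(\omega,t)^\tau K(\omega)k(t)\,d\omega\,dt. \tag{5}$$
Up to scale, this is the matrix $M_{\rm FC}$ of Zhu and Zeng (2006) for predictors with density proportional to $\chi$. Their exhaustiveness result needs no differentiability.

*Proposition 3.* For every distribution in $\mathcal F_\infty$, the central subspace exists and equals the column space of $M$.

We estimate $M$ by stratifying on $T$.

1. Partition $\mathbb R^s$ into grid cubes $I$ of side $\delta=n^{-1/(2s)}$. Put $\Omega_I=\{x\in\Omega:T(x)\in I\}$ and $\nu_I=\int_{\Omega_I}f_0$. Let $n_I$ be the number of observations in $\Omega_I$.
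2. Give each $x_i\in\Omega_I$ the weight $w_i=\nu_I\chi(x_i)/\{n_If_0(x_i)\}$.
3. With $G=\nabla\log\chi$, $x_{ij}=x_i-x_j$, and $y_{ij}=y_i-y_j$, compute
$$\hat M=\sum_{i,j}w_iw_j\,e^{-\sigma_W^2\|x_{ij}\|^2/2-\sigma_T^2y_{ij}^2/2}\big[\sigma_W^2I_p+(G(x_i)-\sigma_W^2x_{ij})(G(x_j)+\sigma_W^2x_{ij})^\tau\big].$$
4. Let $\hat{\mathcal S}$ be the span of the eigenvectors of $\hat M$ with eigenvalues above $1/\log n$.

Evaluating the Gaussian integrals shows that $\hat M$ is (5) with $\phi$ replaced by
$$\hat\phi(\omega,t)=\sum_{I:\,n_I>0}\frac{\nu_I}{n_I}\sum_{x_i\in\Omega_I}\frac{e^{\imath ty_i}\varphi_\omega(x_i)}{f_0(x_i)}.$$
The procedure uses neither $L$ nor the structural dimension.

The weights involve a histogram estimate of $h$, which is not uniformly consistent because $h$ is arbitrary. Its systematic error is nearly balanced, however, and Proposition 2 controls the effect of such an error.

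## 4. RECOVERY OF THE CENTRAL SUBSPACE

Consider any sequence of estimators $\check{\mathcal S}$ whose values are subspaces of any dimension. We call it *exhaustive* if
$$\|Q_{\check{\mathcal S}}P_{\mathcal S_{Y|X}}\|\to0$$
in probability under each fixed distribution in $\mathcal F_L$. Let $\mathcal F_L(\mathcal S)$ contain the members of $\mathcal F_L$ that satisfy (1). We call the estimator *uniformly unbiased at $\mathcal S$* if
$$\sup_{F\in\mathcal F_L(\mathcal S)}E_F\|Q_{\mathcal S}P_{\check{\mathcal S}}\|\to0.$$
Uniformity means that the sample size needed to rule out false directions depends neither on the regression nor on $h$.

*Theorem 1.* Let $1<L<\infty$. The estimator $\hat{\mathcal S}$ is exhaustive. For each subspace $\mathcal S$, the following statements are equivalent.

1. Condition (A) or condition (B) holds.
2. The estimator $\hat{\mathcal S}$ is uniformly unbiased at $\mathcal S$.
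3. Some exhaustive estimator is uniformly unbiased at $\mathcal S$.
4. There are tests of (1) whose size over $\mathcal F_L(\mathcal S)$ tends to 0 and whose power tends to 1 at every other member of $\mathcal F_L$.

Moreover, for each compact set $\mathcal K$ of subspaces satisfying (B), there are $C,\gamma>0$ such that
$$E_F\|\hat M-M\|\le Cn^{-\gamma}\qquad\text{for all }\mathcal S\in\mathcal K,\ F\in\mathcal F_L(\mathcal S). \tag{6}$$
For such $F$, if the nonzero eigenvalues of $M$ are at least $2/\log n$, then
$$E_F\|P_{\hat{\mathcal S}}-P_{\mathcal S_{Y|X}}\|\le Cn^{-\gamma}\log n.$$

When both conditions fail, the proof produces a fixed alternative, with binary response, against which no test has power above its size at any $n$.

Because the central subspace is unknown, we next ask which statistics $T$ make (B) typical. For regular $x$ and $0\ne\xi\in\mathcal D(x)$, the tangent line through $x$ in direction $\xi$ has homogeneous representation
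$$\ell(x,\xi)=\operatorname{span}\{(1,x),(0,\xi)\}\subset\mathbb R^{p+1}.$$
Call $T$ *$q$-flat* if one subspace of $\mathbb R^{p+1}$ of dimension $q-1$ contains a nonzero vector of every $\ell(x,\xi)$. Geometrically, all the tangent lines meet one projective flat of dimension $q-2$, which may lie at infinity.

*Theorem 2.* Let $1\le q<p$.

1. If $T$ is $q$-flat, then (B) fails for every subspace of dimension $q$.
2. If $T$ is not $q$-flat and $p\ge2q-1$, then (B) holds for almost every subspace of dimension $q$.

Condition (A) holds only for a null set of these subspaces. For $p\ge2q-1$, the two theorems therefore settle the generic case. When $q=1$, any knowledge with $r\ge1$ is enough. When $q=2$, it is enough unless the tangent lines are all parallel or all pass through one point.

## 5. ROOT-$n$ ESTIMATION

We now drop the bounds on $h$ and treat the structural dimension $q$, $1\le q<p$, as known. Let $B$ be a basis matrix of a $q$-dimensional subspace $\mathcal S$. Write $\Omega_{\mathcal S}$ for the set where $x\mapsto(B^\tau x,T(x))$ has rank $q+s$.

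We call $\mathcal S$ *transversal* if $\Omega_{\mathcal S}$ is nonempty, in which case $\Omega_{\mathcal S}$ has full measure. This is (B) with no brackets needed. Almost every subspace is transversal if $r\ge q$, and none is if $r<q$.

Let $t_1,t_2,\dots$ enumerate the rationals, and let $K_1$ be the density proportional to $(1+\|\omega\|^2)^{-p}$. Define a Fourier distance by
$$\rho(F,F')^2=\sum_j2^{-j}\int\big|(E_F-E_{F'})\,e^{\imath\omega^\tau X+\imath t_jY}\big|^2K_1(\omega)\,d\omega.$$
For a compact set $\mathcal K$ of $q$-dimensional subspaces, put
$$\mathcal M=\{F\in\mathcal F_\infty:\mathcal S_{Y|X}\in\mathcal K\},\qquad \mathcal M_\varepsilon(F_0)=\{F\in\mathcal M:\rho(F,F_0)\le\varepsilon\}.$$
From a countable dense subset of $\mathcal M$, choose $\tilde F$ to minimize the distance to the empirical distribution up to an error $1/n$. Let $\tilde{\mathcal S}$ be the central subspace of $\tilde F$.

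*Theorem 3.* Let $F_0\in\mathcal M$ have central subspace $\mathcal S_0$.

1. Suppose that all members of $\mathcal K$ are transversal, so that $r\ge q$. Suppose also that either every nonempty slice $\{x\in\Omega:P_{\mathcal S_0}x=u\}$ meets $\Omega_{\mathcal S_0}$, or each $m(\cdot,t)$ is continuous under $F_0$. Then, for some $\varepsilon,C>0$ and all $n$,
$$\sup_{F\in\mathcal M_\varepsilon(F_0)}E_F\|P_{\tilde{\mathcal S}}-P_{\mathcal S_{Y|X}}\|\le Cn^{-1/2}.$$
2. Suppose that $r<q$ and that $\mathcal K$ has nonempty interior. Suppose that under $F_0$ the response has a conditional density with respect to a $\sigma$-finite measure. There is $c>0$, depending only on $\mathcal K$, such that for all $\varepsilon>0$, all $n$, and every estimator $\check{\mathcal S}$,
$$\sup_{F\in\mathcal M_\varepsilon(F_0)}E_F\|P_{\check{\mathcal S}}-P_{\mathcal S_{Y|X}}\|\ge c.$$

In part 1, the second assumption concerns only the center $F_0$. No smoothness is required of the other members of the neighborhood.

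## 6. EXAMPLES

*Example 1 (Randomized predictors).* Split $x=(x_{(1)},x_{(2)})$ with $x_{(1)}\in\mathbb R^r$, and let $T(x)=x_{(2)}$. Only the conditional density of the first $r$ predictors is known. All brackets vanish, so (B) is the same as transversality. Both say that no nonzero vector in $\mathcal S$ involves $x_{(2)}$ alone.

In that case $\Omega_{\mathcal S}=\Omega$, so part 1 of Theorem 3 needs no continuity assumption. Thus, at almost every subspace, the root-$n$ rate requires knowledge of the conditional density of only $q$ of the $p$ predictors. By Theorem 1, $q-1$ predictors are generically too few even when $h$ is bounded.

*Example 2 (A stationary signal).* Let $p=2d$, and let $z_j=x_{2j-1}+\imath x_{2j}$ be the first $d$ Fourier coefficients of a periodic signal. Stationarity means invariance under $z_j\mapsto e^{\imath j\theta}z_j$. On a centered ball, the stationary densities are those of the form (2) with constant $f_0$ and
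$$T=(|z_1|^2,\ z_2\bar z_1^{\,2},\dots,z_d\bar z_1^{\,d}).$$
Here $r=1$. The known direction is $Ax$, where $A$ is skew-symmetric with eigenvalues $\pm\imath,\dots,\pm\imath d$.

Bracketing $Ax$ repeatedly with $b\in\mathcal S^\perp$ gives the constant fields $\pm A^jb$. These span $\mathbb R^p$ unless $\mathcal S$ contains a nonzero $A$-invariant subspace, and hence one of the $z_j$-planes. If $\mathcal S$ contains that plane, then $|z_j|^2$ is a common function as in (3).

So (B) holds exactly when $\mathcal S$ contains no complete frequency plane. For densities bounded above and below, stationarity alone then yields (6), whatever the structural dimension.

*Example 3 (One randomized dose).* Suppose that a dose $X_1$ acts on the other predictors through $X_j=W_j+X_1^j$, and that its density given the baseline $W=(W_2,\dots,W_p)$ is known. Take $T=W$. The known direction is $(1,2x_1,\dots,px_1^{p-1})$, which together with its derivatives spans $\mathbb R^p$. Hence (B) holds for every $\mathcal S$ that does not contain the first coordinate vector. If the dose acted linearly, (B) would fail for every $q\ge2$.

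## 7. CONCLUSION

Within model (2) with a bounded factor, conditions (A) and (B) describe exactly when an exhaustive estimator can be uniformly unbiased. A stratified Fourier matrix achieves this whenever any method can. With an unrestricted factor, the threshold is $r=q$, and it separates the root-$n$ rate from the failure of uniform consistency.

The results are for fixed $p$, and we have not determined the best exponent in (6). In particular, it remains open when curvature permits the root-$n$ rate with a bounded factor and $r<q$. The estimator $\tilde{\mathcal S}$ establishes attainability, but we give no efficient algorithm for computing it.

## APPENDIX: PROOFS

### Proof of Proposition 1

If the generators annihilate a function with nonzero gradient on an open set, so do all their brackets. Every determinant formed from $p$ such fields then vanishes on that set, and by analyticity on $\Omega$. Thus (3) rules out (B).

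Conversely, suppose that (B) fails. By analyticity, the regular points where $\dim\mathcal L_{\mathcal S}(x)$ is maximal form a dense open set. Near such a point, $\mathcal L_{\mathcal S}$ is an involutive distribution of constant rank less than $p$. Frobenius' theorem gives a function with nonzero gradient that is annihilated by the generators. It is constant on the local fibers of both submersions $P_{\mathcal S}$ and $T$, which gives (3).

### Proof of Proposition 2

Fix $\mathcal S\in\mathcal K$ and assume $\|a\|_{C^1}\le1$.

*Step 1: Writing $\psi$ as a divergence.* Let $E_j$ average over the grid interval in coordinate $j$. Since $E_1\cdots E_s\psi=0$,
$$\psi=\sum_{j=1}^sE_1\cdots E_{j-1}(1-E_j)\psi.$$
The $j$th term is bounded by 2 and integrates to zero over each grid interval in coordinate $j$. It therefore has a primitive $v_j$ in that coordinate with $|v_j|\le2\delta$. Hence $\psi=\operatorname{div}v$ in the distributional sense.

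Mollification preserves the bounds on $v$ and $\psi$, and the mollified $\psi\circ T$ converges almost everywhere. We may thus assume that $v$ is smooth. From now on we use only $\psi=\operatorname{div}v$, $|\psi|\le1$, and $|v_j|\le2\delta$.

*Step 2: Averaging along flows.* Choose a bounded convex open set $\Omega_1\supset\bar\Omega$ whose closure lies in the domain of $T$. Choose $\chi_1\in C_c^\infty(\Omega_1)$ with $0\le\chi_1\le1$ and $\chi_1=1$ near $\bar\Omega$. Put
$$R_0=\chi_1\,\psi\circ T,\qquad \tilde g=a\,(g\circ P_{\mathcal S})\,1_\Omega.$$
The integral in (4) is $\int\tilde gR_0$.

Let $\kappa$ be a smooth even density supported in $[-1,1]$, and let $\kappa_\epsilon(\theta)=\kappa(\theta/\epsilon)/\epsilon$. For a generator $\eta$ with flow $e^{\theta\eta}$, define
$$A_\eta R(x)=\int R(e^{\theta\eta}x)\,\kappa_\epsilon(\theta)\,d\theta.$$
We apply only a bounded number of these operators. For $\epsilon\le\epsilon_0$, with $\epsilon_0$ small, all flows are therefore defined and all supports stay in $\Omega_1$. The generators are divergence free, so each $A_\eta$ is symmetric in $L^2(dx)$ on the functions concerned.

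Let $A_1$ be the product of the operators for the constant generators. Let $A_2$ be the product for the $\xi_J$, and put $A=A_1A_2$. The flows of the $\xi_J$ preserve $T$, so $A_2R_0=R_0$ on a fixed neighborhood of $\bar\Omega$. Translations along $\mathcal S^\perp$ preserve $g\circ P_{\mathcal S}$. Since $a$ is Lipschitz and $\Omega$ is convex, $\|A_1^*\tilde g-\tilde g\|_1\le C\epsilon$. Therefore
$$\Big|\int\tilde gR_0\Big|\le C\epsilon+\Big|\int(A_1^*\tilde g)(A_2R_0)\Big|\le C(\epsilon+\|AR_0\|_2).$$

Define $R_1=AR_0$, $R_2=A^*R_1$, $R_3=AR_2$, and so on. Then
$$\|R_j\|_2^2=\langle R_{j-1},R_{j+1}\rangle\le\|R_{j-1}\|_2\|R_{j+1}\|_2.$$
The norms are thus log-convex in $j$, so $\|R_1\|_2\le\|R_0\|_2^{1-1/p}\|R_p\|_2^{1/p}$. As $|R_p|\le1$, we obtain
$$\Big|\int\tilde gR_0\Big|\le C\big(\epsilon+\|R_p\|_1^{1/(2p)}\big). \tag{A.1}$$

*Step 3: A nonzero Jacobian.* We can write
$$R_p(x)=\int\psi\big(T(\Gamma(x,\theta))\big)\,W(x,\theta)\,d\theta,\qquad W=\chi_1(\Gamma)\prod_{l=1}^N\kappa_\epsilon(\theta_l).$$
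Here $\Gamma(x,\theta)$ is the endpoint of a path from $x$ that makes $p$ rounds, each following every generator once. The $N$ flow times form the vector $\theta$. The map $\Gamma$ is analytic on a connected neighborhood of $Z=\bar\Omega_1\times[-\epsilon_0,\epsilon_0]^N$.

We use the argument of Krener (1974). Take a regular point $x_0$ near which $\mathcal L_{\mathcal S}=\mathbb R^p$. Suppose that
$$(\theta_1,\dots,\theta_j)\mapsto e^{\theta_j\eta_j}\cdots e^{\theta_1\eta_1}x_0$$
has rank $j<p$ at some small times. Locally its image is a $j$-dimensional manifold. Some generator fails to be tangent to this manifold at a nearby point, since otherwise all brackets would be tangent too. Appending that generator raises the rank to $j+1$.

Starting from $j=0$, we obtain $p$ generators that give rank $p$ at arbitrarily small times. Select them from successive rounds of $\Gamma$, and set the other times to zero. It follows that, for some subvector $\theta'$ of $s$ times,
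$$D(x,\theta)=\det(\partial\Phi/\partial\theta'),\qquad \Phi=T\circ\Gamma,$$
is not identically zero.

Since $D$ is analytic, near each point of $Z$ either $D$ or one of its repeated directional derivatives is bounded away from zero. The one-dimensional sublevel inequality states that if $|u^{(j)}|\ge c$ on an interval, then $\{|u|\le\lambda\}$ has length at most $C_j(\lambda/c)^{1/j}$ (Carbery, Christ, and Wright 1999). A finite cover and Fubini's theorem give $b\in(0,1]$ with
$$\operatorname{vol}\{(x,\theta)\in Z:|D|\le\lambda^{1/2}\}\le C\lambda^b,\qquad0<\lambda\le1. \tag{A.2}$$

*Step 4: Integration by parts.* Piola's identity gives
$$D\,\psi(\Phi)=\operatorname{div}_{\theta'}\{\operatorname{adj}(\partial\Phi/\partial\theta')\,v(\Phi)\}.$$
In the integral for $R_p$, insert
$$1=D\cdot\frac{D}{D^2+\lambda^2}+\frac{\lambda^2}{D^2+\lambda^2}.$$
After integration by parts, the first term contributes at most
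$$C\delta\int\Big\|\nabla_{\theta'}\frac{WD}{D^2+\lambda^2}\Big\|\,d\theta\le C\delta\epsilon^{-1}\lambda^{-2}.$$
The second fraction is at most $\lambda$ outside the set in (A.2). Its contribution to $\|R_p\|_1$ is therefore at most $C\epsilon^{-N}\lambda^b$.

Taking $\lambda=\delta^{1/3}$ and $\epsilon=\epsilon_0\delta^{b/(6N)}$ gives $\|R_p\|_1\le C\delta^{b/6}$. Now (4) follows from (A.1).

The finitely many derivative bounds behind (A.2) persist under small changes of the basis of $\mathcal S^\perp$. The constants are thus locally uniform in $\mathcal S$, and hence uniform over $\mathcal K$.

### Proof of Proposition 3

By continuity, $Mb=0$ if and only if $b^\tau\phi(\omega,t)=0$ for all $\omega$ and $t$. Extend $m$ by zero outside $\Omega$. Then $b^\tau\phi(\cdot,t)$ is the Fourier transform of the compactly supported distribution $\chi\,\partial_bm(\cdot,t)$. Hence $Mb=0$ implies $\partial_bm(\cdot,t)=0$ in $\Omega$.

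Let $\mathcal S$ be the column space of $M$. By mollification and convexity of $\Omega$, each $m(\cdot,t)$ is almost everywhere a function of $P_{\mathcal S}x$. This gives (1).

Conversely, suppose that a subspace satisfies (1), and let $b$ be orthogonal to it. Then $m(\cdot,t)$ is constant on chords of $\Omega$ parallel to $b$. The function $b^\tau\varphi_\omega$ integrates to zero on each such chord, so $Mb=0$. The subspace therefore contains the column space of $M$.

### Proof of Theorem 1

Norms of $\phi$ and its estimates are taken in $L^2(Kk)$. Both $\phi$ and $\hat\phi$ have bounded norm, because $\sum_I\nu_I=1$. Thus
$$\|\hat M-M\|\le C\|\hat\phi-\phi\|,\qquad \|Q_{\mathcal S}\hat M\|\le C\|Q_{\mathcal S}\hat\phi\|.$$

*Stochastic error.* On cubes with $\nu_I>0$, put
$$h_I=\nu_I^{-1}\int_{\Omega_I}f_0\,h\circ T,\qquad \psi=h/h_I-1.$$
Put $\psi=0$ on the other cubes. Then $|\psi|\le L^2$ and $\int_{\Omega_I}f_0\,\psi\circ T=0$. Define
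$$\phi_\delta(\omega,t)=\int_\Omega m(x,t)\,\varphi_\omega(x)\{1+\psi(T(x))\}\,dx.$$

Given the counts $n_I$, the mean of $\hat\phi$ is this integral with the empty strata omitted. Its conditional variance is at most $C\sum_{n_I>0}\nu_I^2/n_I$. Each stratum has probability at least $\nu_I/L$, so
$$\nu_I\Pr(n_I=0)\le L/n,\qquad E[n_I^{-1};\,n_I>0]\le2L/(n\nu_I).$$
There are $O(\delta^{-s})=O(n^{1/2})$ strata. Uniformly over $\mathcal F_L$, we therefore have
$$E\|\hat\phi-\phi_\delta\|\le Cn^{-1/2}. \tag{A.3}$$

*Exhaustiveness.* For fixed $h$, approximation by continuous functions gives $\int f_0|\psi\circ T|\to0$. Hence $\hat M\to M$ in probability. Also
$$\|Q_{\hat{\mathcal S}}M\|\le\|\hat M-M\|+1/\log n.$$
Proposition 3 now shows that $\hat{\mathcal S}$ is exhaustive.

*Sufficiency.* Let $F\in\mathcal F_L(\mathcal S)$. Under (A), the product $m(1+\psi\circ T)$ is a function of $P_{\mathcal S}x$. Integration along chords gives $Q_{\mathcal S}\phi_\delta=0$. By (A.3), $E\|Q_{\mathcal S}\hat M\|\le Cn^{-1/2}$.

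Under (B), let $\psi^*$ be the Lebesgue average of $\psi$ on each cube. Both $\psi-\psi^*$ and $\operatorname{sign}(\psi^*)(\psi-\psi^*)$ are $2L^2$ times $\delta$-balanced functions. Apply Proposition 2 with $a=f_0$ and $g=1$. Since $\int_{\Omega_I}f_0\,\psi\circ T=0$, we obtain
$$\int f_0\,|\psi^*\circ T|=-\int f_0\,\{\operatorname{sign}(\psi^*)(\psi-\psi^*)\}\circ T\le C\delta^\gamma.$$
Apply the proposition again to $\psi-\psi^*$, with $g(P_{\mathcal S}x)=m(x,t)$ and $a$ a component of $\varphi_\omega$. The two bounds give
$$|\phi_\delta(\omega,t)-\phi(\omega,t)|\le C(1+\|\omega\|)^2\delta^\gamma.$$
Together with (A.3), this proves (6) after $\gamma$ is renamed. Note also that $Q_{\mathcal S}M=0$.

Under either condition, $E\|Q_{\mathcal S}\hat M\|$ thus decays polynomially and uniformly. Statement 2 follows from
$$\|Q_{\mathcal S}P_{\hat{\mathcal S}}\|\le\|Q_{\mathcal S}\hat M\|\log n, \tag{A.4}$$
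which holds for every subspace. Statement 3 follows from statement 2. Rejecting when $\|Q_{\mathcal S}\hat M\|>1/\log n$ gives statement 4.

For the last claim, suppose first that $\|\hat M-M\|<1/\log n$. Weyl's inequality gives $\dim\hat{\mathcal S}=\dim\mathcal S_{Y|X}$. Then (A.4), applied to $\mathcal S_{Y|X}$, bounds the projection error by $\|\hat M-M\|\log n$. Otherwise the same bound is trivial.

*Necessity.* Suppose that (A) and (B) both fail. Take $b\in\mathcal S^\perp$ with $T'b\not\equiv0$. By Proposition 1, there is a point $x_0$ with $T'(x_0)b\ne0$ near which (3) holds.

Choose $c\in(0,1)$ with $(1+c)/(1-c)\le L$. Choose smooth functions $\alpha$ and $\beta$, bounded by $c$ and compactly supported in the domains of $H_1$ and $H_2$, such that
$$\alpha=c\ \text{ near }P_{\mathcal S}x_0,\qquad \partial_b(\beta\circ T)(x_0)\ne0.$$
Terms containing $\alpha$ or $\beta$ are read as zero outside their supports.

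Let $\zeta$ be a random function on $\mathbb R$ that takes independent fair signs on the intervals $[j\epsilon,(j+1)\epsilon)$. Write $u=P_{\mathcal S}x$ and $z=T(x)$. For $y=\pm1$, let $F_\zeta$ have density
$$C_\zeta^{-1}f_0(x)\{1+\beta(z)\zeta(H_2(z))\}\,\frac{1+y\,\alpha(u)\zeta(H_1(u))}{2},$$
where $C_\zeta\in[1-c,1+c]$ is the normalizing constant. Every $F_\zeta$ belongs to $\mathcal F_L(\mathcal S)$.

The level sets of $H_1\circ P_{\mathcal S}$ and $H_2\circ T$ are null. This has two consequences as $\epsilon\to0$ with $n$ fixed. First, $E(C_\zeta-1)^2\to0$. Second, for almost every $(x_1,\dots,x_n)$, the signs attached to different observations are eventually independent.

By bounded convergence, the mixture $E_\zeta F_\zeta^{\,n}$ therefore converges in total variation to $F_*^{\,n}$. Here $F_*$ has density $f_0(x)\{1+ym_*(x)\}/2$, with
$$m_*(x)=\alpha(u)\beta(z)\,1\{H_1(u)=H_2(z)\}.$$
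Near $x_0$ we have $m_*=c\,\beta\circ T$, which varies along $b$. Thus $F_*\in\mathcal F_L$ violates (1).

The expectation of any bounded statistic under $F_*$ is at most its supremum over $\mathcal F_L(\mathcal S)$. This rules out statement 4. It also shows that a uniformly unbiased estimator satisfies $\|Q_{\mathcal S}P_{\check{\mathcal S}}\|\to0$ under $F_*$. If it were exhaustive, every unit vector $e$ in the central subspace of $F_*$ would satisfy
$$\|Q_{\mathcal S}e\|\le\|Q_{\mathcal S}P_{\check{\mathcal S}}\|+\|Q_{\check{\mathcal S}}e\|\to0,$$
which is a contradiction. Hence statements 3 and 2 fail too.

### Proof of Theorem 2

*Part 1.* Let $\Lambda$ be the subspace in the definition of $q$-flatness. Regard affine functions of $P_{\mathcal S}x$ as linear forms on $\mathbb R^{p+1}$. They form a space of dimension $q+1$, so two independent ones, $l_1$ and $l_2$, vanish on $\Lambda$.

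The restriction of $(l_1,l_2)$ to each $\ell(x,\xi)$ is singular. This means that the derivative of $l_1/l_2$ along $\xi$ is zero wherever $l_2\ne0$. All generators therefore annihilate the nonconstant function $l_1/l_2$. As in the proof of Proposition 1, (B) fails.

*Part 2.* Call $j$ two-dimensional subspaces *independent* if their sum has dimension $2j$. Lovász (1980) proved that the largest number of independent members of a finite family of two-dimensional subspaces is the minimum of
$$\dim\Lambda+\sum_i\big\lfloor(\dim\Lambda_i-\dim\Lambda)/2\big\rfloor. \tag{A.5}$$
The minimum is over subspaces $\Lambda$ and $\Lambda_i\supseteq\Lambda$ such that each member either meets $\Lambda$ nontrivially or lies in some $\Lambda_i$.

We first show that $q$ of the planes $\ell(x,\xi)$ are independent. Since $T$ is not $q$-flat and the Grassmannian is compact, there are finitely many planes that no $(q-1)$-dimensional subspace meets simultaneously. Again by compactness, this property survives small perturbations. Replace each of these planes by $qp+1$ nearby planes $\ell(x,\xi)$, with all the base points $(1,x)$ in general position.

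Suppose that (A.5) is at most $q-1$ for this family. Every $\Lambda_i$ is then proper, since otherwise (A.5) would be at least $\lfloor(p+1)/2\rfloor\ge q$. Each $\Lambda_i$ therefore contains at most $p$ base points.

A $\Lambda_i$ that contains a plane missing $\Lambda$ contributes at least 1 to (A.5), so there are at most $q-1$ of them. Hence all but at most $(q-1)p$ planes meet $\Lambda$. In particular, $\Lambda$ meets a perturbed copy of each original plane. Since $\dim\Lambda\le q-1$, this is a contradiction.

Now let $\ell(x_i,\xi_i)$, $1\le i\le q$, be independent. Choose a complement $V$ of $\operatorname{span}\{(0,\xi_i)\}$ that contains every $(1,x_i)$. Define $\mathcal S$ by $\mathcal S^\perp=\{b:(0,b)\in V\}$. Then
$$\dim\mathcal S=q,\qquad x_i-x_1\in\mathcal S^\perp,\qquad \mathcal S^\perp+\operatorname{span}\{\xi_1,\dots,\xi_q\}=\mathbb R^p.$$

Bracketing with a constant field is differentiation in that direction. Thus $\mathcal L_{\mathcal S}(x_1)$ contains all derivatives of the $\xi_J$ along $\mathcal S^\perp$ at $x_1$. By analyticity on the convex set $(x_1+\mathcal S^\perp)\cap\Omega$, it contains every $\xi_J(x_i)$, and hence every $\xi_i$. So this $\mathcal S$ satisfies (B).

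Finally, the determinant of any $p$ specified generators or brackets at $x_1$ is a polynomial in the basis vectors of $\mathcal S^\perp$. One such polynomial is not identically zero. Hence (B) holds for almost every $\mathcal S$.

### Proof of Theorem 3, Part 1

We show that the central subspace is a Lipschitz function of $F\in\mathcal M$ near $F_0$. By Fourier inversion and the Cauchy–Schwarz inequality, for $a\in C_c^\infty(\mathbb R^p)$ and rational $t$,
$$\big|(E_F-E_{F'})[a(X)e^{\imath tY}]\big|\le C_t\|a\|_{H^p}\,\rho(F,F'), \tag{A.6}$$
where $H^p$ is the Sobolev space of order $p$.

*Step 1: A factorization.* Let $B'$ span a transversal subspace $\mathcal S'$, and let $x_0\in\Omega_{\mathcal S'}$. Append linear functions to $T$ to form a map $w(x)\in\mathbb R^{p-q}$ such that
$$\Psi_B(x)=(B^\tau x,w(x))$$
is nonsingular at $x_0$ when $B=B'$. There are balls $O\ni x_0$, $U\ni B'^\tau x_0$, and $V\ni w(x_0)$, with $\bar O\subset\Omega$, having the following property. For all $B$ near $B'$, the map $\Psi_B$ is a diffeomorphism on $O$ whose image contains $\bar U\times\bar V$.

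For $a\in C_c^\infty(U)$ and $c\in C_c^\infty(V)$, define
$$\Lambda_{B,F}(a,c,t)=E_F\Big[1_O(X)\,e^{\imath tY}a(B^\tau X)\,c(w(X))\,\frac{|\det\Psi_B'(X)|}{f_0(X)}\Big].$$
The function of $X$ inside the expectation is smooth, compactly supported, and smooth in $B$. By (A.6), $\Lambda$ and its derivatives in $B$ are Lipschitz in $F$ for rational $t$.

Regard $h$ as a function of $w$. If $m(x,t)=g(B^\tau x)$ under $F$, a change of variables gives
$$\Lambda_{B,F}(a,c,t)=\int ga\,du\,\int ch\,dw. \tag{A.7}$$
For $t=0$ this holds with $g=1$, whatever $B$ is.

*Step 2: Continuity at $F_0$.* Let $F_j\to F_0$ in $\mathcal M$. Along a subsequence, orthonormal bases $B_j$ of their central subspaces converge to a basis $B'$ of some $\mathcal S'\in\mathcal K$. Fix a rational $t$ and write $m_j(x,t)=g_j(B_j^\tau x)$ with $|g_j|\le1$. Along a further subsequence, $g_j$ has a weak-* limit $g'$ in $L^\infty(\mathbb R^q)$.

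In each chart for $\mathcal S'$, (A.7) at $t=0$ gives $\int ch_j\to\int ch_0$. Passing to the limit in (A.7) at our fixed $t$ then gives
$$\Lambda_{B',F_0}(a,c,t)=\int g'a\int ch_0\qquad\text{for all }a,c.$$
Since $h_0>0$, it follows that $m_0(x,t)=g'(B'^\tau x)$ almost everywhere in the chart. The function $g'$ does not depend on the chart, and the charts cover almost all of $\Omega$.

This holds for every rational $t$, so $\mathcal S'$ satisfies (1) under $F_0$. Because the dimensions agree, $\mathcal S'=\mathcal S_0$.

*Step 3: Estimating equations.* Let $B_0$ be an orthonormal basis of $\mathcal S_0$. Parameterize nearby subspaces by $B=B_0+\Delta$, where $B_0^\tau\Delta=0$. In a chart for $\mathcal S_0$, fix $a_0$ and $c_0$ with $\int a_0=\int c_0h_0=1$. For any $a$, rational $t$, and $c$ with $\int ch_0=0$, define
$$\mathcal E(\Delta,F)=\Lambda_{B,F}(a,c,t)\Lambda_{B,F}(a_0,c_0,0)-\Lambda_{B,F}(a,c_0,t)\Lambda_{B,F}(a_0,c,0).$$
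By (A.7), this vanishes whenever $B$ spans the central subspace of $F$.

Let $x(u,w)$ be the inverse of $\Psi_{B_0}$, and write $m_0(x,t)=g_0(B_0^\tau x)$. For small $\Delta$,
$$\mathcal E(\Delta,F_0)=\iint g_0(u)\,a(u+\Delta^\tau x)\det(I_q+\Delta^\tau\partial_ux)\,c(w)h_0(w)\,du\,dw.$$
Its derivative at zero in direction $\Delta$ is $\int ch_0D_a\,dw$, where
$$D_a(w)=\int g_0(u)\operatorname{div}_u\{a(u)\Delta^\tau x(u,w)\}\,du.$$

Suppose that some $\Delta\ne0$ makes all these derivatives vanish, over all charts and all $a,c,t$. Each smooth function $D_a$ is then constant, because $h_0>0$. Differentiating in $w_j$ at the center $w_0$ of $V$ gives
$$\int g_0\operatorname{div}_u\{a\,\Delta^\tau\partial_{w_j}x(u,w_0)\}\,du=0\qquad\text{for all }a\text{ and }j. \tag{A.8}$$

The vectors $\partial_{w_j}x(u,w_0)$ form a basis of $\mathcal S_0^\perp$. Choose $b\in\mathcal S_0^\perp$, the same for all charts, with $e=\Delta^\tau b\ne0$. Write $b=\sum_j\lambda_j(u)\partial_{w_j}x(u,w_0)$ with smooth coefficients. Apply (A.8) to $a\lambda_j$ and sum over $j$. This gives $\int g_0\,e^\tau\nabla a=0$.

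Thus the distributional derivative of $m_0(\cdot,t)$ along $B_0e$ vanishes on the union of the slices that meet $\Omega_{\mathcal S_0}$. Under the slice assumption, that union is $\Omega$.

Under the continuity assumption, note that $\Omega\setminus\Omega_{\mathcal S_0}$ lies in the zero set of a nonzero analytic function. Almost every chord parallel to $B_0e$ meets this set in finitely many points. Hence $m_0(\cdot,t)$ is constant on almost every such chord.

In both cases $MB_0e=0$, by integration along chords and continuity in $t$. This contradicts Proposition 3. The derivatives therefore have no common null vector, and finitely many of them already have none. Stack the corresponding equations into one vector, again denoted by $\mathcal E$. Its derivative in $\Delta$ is injective at $(0,F_0)$ and jointly continuous.

*Step 4: The rate.* Let $F,F'\in\mathcal M$ be within $2\varepsilon$ of $F_0$. For small $\varepsilon$, Step 2 shows that their parameters $\Delta,\Delta'$ are small. By Step 3 and (A.6),
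$$c\|\Delta-\Delta'\|\le\|\mathcal E(\Delta,F)-\mathcal E(\Delta',F)\|=\|\mathcal E(\Delta',F')-\mathcal E(\Delta',F)\|\le C\rho(F,F').$$

For $F\in\mathcal M_\varepsilon(F_0)$, the projection error of $\tilde{\mathcal S}$ is therefore at most $C\rho(\tilde F,F)$. When $\rho(\tilde F,F)>\varepsilon$, this holds trivially after enlarging $C$. Finally, the empirical distribution $F_n$ satisfies
$$\rho(\tilde F,F)\le2\rho(F_n,F)+1/n,\qquad E\rho(F_n,F)^2\le1/n.$$
This proves part 1.

### Proof of Theorem 3, Part 2

We prove the following claim for almost every $q$-dimensional $\mathcal S$. For all $n$ and $\varepsilon$, the distribution $F_0^{\,n}$ is a total variation limit of mixtures of distributions $F^n$ such that
$$F\in\mathcal F_\infty,\qquad \rho(F,F_0)\le\varepsilon,\qquad \mathcal S_{Y|X}=\mathcal S.$$
Apply the claim to two subspaces $\mathcal S,\mathcal S'$ in the interior of $\mathcal K$. The triangle inequality then bounds the maximal risk below by $\|P_{\mathcal S}-P_{\mathcal S'}\|/2$. Any $c$ less than half the diameter of that interior will do.

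We use a theorem of Barański, Gutman, and Śpiewak (2020). If a probability measure on $\mathbb R^p$ is carried by a set of Hausdorff dimension less than $q$, then almost every linear map into $\mathbb R^q$ is one-to-one on a Borel set of full measure.

Let $\pi_0(x)$ be the conditional density of $Y$ under $F_0$, viewed as an element of a separable $L^1$ space. Measurable density-valued maps can be approximated in mean by continuous ones, using simple functions and partitions of unity. Fix $\eta>0$, and choose a continuous density-valued map $\pi_1$ with $E\|\pi_1(X)-\pi_0(X)\|_1\le\eta$.

Draw $z_1,\dots,z_N$ independently from the distribution of $T(X)$ under $F_0$. Let $\mu$ be the average of the conditional distributions of $X$ given $T(X)=z_j$. Almost surely, $\mu$ is carried by finitely many manifolds of dimension $r<q$. For almost every $B$, the point $x$ is therefore $\mu$-almost everywhere a Borel function of $B^\tau x$. Consequently
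$$\inf_\pi\int\|\pi(B^\tau x)-\pi_1(x)\|_1\,d\mu(x)=0, \tag{A.9}$$
where the infimum is over continuous density-valued maps.

Define $\mu_l$ like $\mu$, but condition on $T(X)$ lying in the dyadic cube of side $2^{-l}$ that contains $z_j$. By martingale convergence, $\mu_l\to\mu$ weakly almost surely. Let $e_l(B)$ be the infimum in (A.9) with $\mu_l$ in place of $\mu$. Almost surely, $e_l(B)\to0$ for almost every $B$.

The function $e_l$ is upper semicontinuous in $B$ and depends on the $z_j$ only through finitely many cubes. It is therefore jointly measurable. Fubini's theorem and bounded convergence give $Ee_l(B)\to0$ for almost every $B$. One null set serves for all $N$ and all $\eta$ in a sequence tending to zero. Fix a full-rank $B$ outside this null set, and choose $l$ with $Ee_l(B)\le\eta$.

Construct $F_z$ as follows. Give $X$ the mixture of $\mu_l$ and its distribution under $F_0$, with weights $1-\eta$ and $\eta$. This mixture has the form (2) with a positive factor. Generate $Y$ from a map $\pi(B^\tau X)$ that attains $e_l(B)$ up to $\eta$. On one open ball of index values of probability at most $\eta$, replace this conditional distribution by one that varies in every direction. The central subspace of $F_z$ is then exactly the column space of $B$.

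Let $F_z'$ have predictor distribution $\mu_l$ and conditional density $\pi_0$. Since $E\mu_l$ is the predictor distribution of $F_0$,
$$E\|F_z-F_z'\|_{\rm TV}\le C\eta.$$
An observation from $F_z'$ is generated by first choosing one of the $N$ indices uniformly. Given that $n$ such choices are distinct, the observations are, after averaging over $z$, independent with distribution $F_0$. Hence
$$\|E_zF_z^{\,n}-F_0^{\,n}\|_{\rm TV}\le C(n\eta+n^2/N).$$

Also, $F_z'$ is an average of $N$ independent distributions with mean $F_0$, so
$$E\rho(F_z,F_0)\le C\eta+N^{-1/2}.$$
Let $\eta\to0$ and $N\to\infty$, and condition the mixture on the event $\rho(F_z,F_0)\le\varepsilon$, whose probability tends to 1. This proves the claim.
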